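# Recovery of Corrupted Labels at the Information-Theoretic Bound: Quadratic Queries of Constant Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrupted labels can be repaired by asking an expert questions that each combine a few data samples. If the true vector of $N$ labels lies in a set $T$ and every answer takes one of $K$ values, then at least $\log_K|T|$ queries are needed. Known general schemes with bounded query size exceed this bound by a number of queries linear in $N$. We prove that this loss can be removed. For every $T\subseteq\mathbb F_K^N$ with $|T|\ge K^{\varepsilon N}$, a deterministic adaptive strategy identifies every vector of $T$ with $\log_K|T|+o(N)$ queries. Each query is a quadratic polynomial in $O(\varepsilon^{-1}\ln(1/\varepsilon))$ labels. The set $T$ is arbitrary, so the result covers correlated and adversarial corruption. We also prove that the order of the query size is optimal, that the statement fails for linear queries of any bounded size, and that it fails for any bounded number of rounds.

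**Keywords:** corrupted label; query testing; locally encodable source coding; lower bound; upper bound

**MSC:** 68P30; 94A15; 68Q32

## 1. Introduction

Training sets are often labeled by non-experts, and correcting them sample by sample is expensive. Seong [1] proposed to ask an expert for finite-field sums of labels and to decode the true labels from the answers. That work gives a Fano lower bound on the number of queries and a sufficient condition for a random nonadaptive design. It has two aims: few queries, and few samples in each query. This paper asks whether the second aim has any cost in terms of the first.

Suppose that the non-expert labels and our knowledge of the corruption confine the true label vector to a set $T\subseteq\mathbb F_K^N$. With unrestricted queries, $\lceil\log_K|T|\rceil$ are necessary and sufficient. With at most $\Delta$ samples per query, one can reveal the labels in blocks of $\Delta$, using a Shannon code for each block given the earlier ones. This takes at most

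$$\log_K|T|+\lceil N/\Delta\rceil \tag{1}$$

queries. Sparse parity checks reduce the excess when errors are random, but Gallager's bound shows that for nonadaptive sums it remains linear in $N$ [2,3].

We show that small queries have no cost at first order. For $\Delta\ge C(K)\,\varepsilon^{-1}\ln(1/\varepsilon)$ and **every** set $T$, recovery is possible with

$$\max\{\log_K|T|,\ \varepsilon N\}+o(N)$$

quadratic queries, with zero error and in the worst case (Theorem 2). For example, any $\gamma N$ adversarial corruptions can be corrected at the Hamming bound with $O(1/\gamma)$ samples per query. Theorem 1 shows that the degree cannot be lowered, the order of the query size cannot be reduced, and the number of rounds cannot be bounded.

The strategy uses the remaining uncertainty as working memory. Suppose that $u$ is a short sum of labels that is still uniformly distributed. Then the query $u+g$ is fully informative for any $g$ independent of $u$, and afterwards $u$ can stand in for $g$. We call such a sum a *register*. Registers let small queries evaluate a large circuit without waste, and we use the circuit to locate new registers. An adversary can interrupt this cycle only through answers so unlikely that their information pays for a restart. A regularity argument shows that the cycle can be run inside any set $T$.

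## 2. Related Work

Mazumdar and Pal [3] identified labeling by small nonadaptive queries with locally encodable source coding, and proved upper and lower bounds for independent labels. Kim and Chung [4] found the threshold for recovery from random noisy XOR queries. The closest achievability result is that of Montanari and Mossel [5], whose nonlinear sparse-graph codes reach the entropy for a dense set of memoryless sources. These results allow a small error probability and do not treat an arbitrary set of candidates.

Dagan, Filmus, Gabizon and Moran [6] asked which restricted families of questions approach the entropy of every distribution. Their coordinatewise strategy loses up to one question per block, as in (1). To our knowledge, no earlier result gives a sublinear excess at fixed query size for arbitrary sets.

Several of our tools come from other settings. Obtaining uniform symbols from symmetry goes back to von Neumann [7]. Masking intermediate values to reduce locality is the method of Applebaum, Ishai and Kushilevitz [8]. Punctured symbols play a related role in capacity-achieving codes of bounded density [9,10]. In those works the designer supplies the auxiliary symbols, whereas we must find and replenish them inside the unknown vector, for every sequence of answers. We also use linear-size codes and hash functions [11–13], the collision estimate behind the leftover hash lemma [14], and the weak regularity method of Frieze and Kannan [15]. We prove the versions that we need.

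## 3. Query Testing with Bounded Query Size

### 3.1. Problem Statement

Let $K$ be a prime power and $\mathbb F=\mathbb F_K$. From now on, logarithms and entropies are to base $K$, and $|\mathbf v|$ is the Hamming weight. Implied constants depend only on $K$ unless stated otherwise.

The true label vector $\mathbf x$ lies in a known nonempty set $T\subseteq\mathbb F^N$. A *query of size $\Delta$* is a function $\mathbb F^N\to\mathbb F$ that depends on at most $\Delta$ coordinates, and the expert returns its exact value at $\mathbf x$. A query is *linear* or *quadratic* if it is a polynomial of degree at most one or two, respectively. The sums used in [1] are linear queries.

A *strategy* is a decision tree of queries that identifies every $\mathbf x\in T$. Its cost is its depth. It has $R$ *rounds* if the queries are asked in $R$ batches, each chosen from the answers to earlier batches. Computation time is not restricted.

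The basic example is a known vector of non-expert labels with at most $\gamma N$ errors, where $0<\gamma<1-1/K$. Translation preserves the size and degree of queries, so we may take $T$ to be

$$B_\gamma=\{\mathbf x:|\mathbf x|\le\gamma N\},\qquad \log|B_\gamma|=Nh(\gamma)+o(N).$$

Here $h(\gamma)$ is the entropy of the law

$$\pi(0)=1-\gamma,\qquad \pi(a)=\frac{\gamma}{K-1}\quad(a\ne0). \tag{2}$$

### 3.2. Decoding

The decoder keeps the set of *candidates*, which are the vectors consistent with all answers so far. It stops when one is left. We use the following fact whenever a constant-factor loss is harmless.

**Lemma 1.** *Let $S$ be a finite set. Suppose that a random function $g$, drawn from some family, satisfies $\Pr(g(\mathbf x)\ne g(\mathbf x'))\ge1/4$ for all distinct $\mathbf x,\mathbf x'\in S$. Then $O(1+\log|S|)$ adaptively chosen functions from the family identify any element of $S$.*

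**Proof of Lemma 1.** If at least two candidates remain, then at least half of the ordered pairs of candidates have distinct members. Some $g$ therefore separates at least $1/8$ of the ordered pairs. Every value of this $g$ retains at most a fraction $\sqrt{7/8}$ of the candidates. □

### 3.3. Sparse Checks and Small Circuits

The first lemma is a standard property of low-density parity-check matrices [2].

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1/2$ and $\delta=c_0\eta/\ln(1/\eta)$. For all large $N$, there is a $0/1$ matrix $\mathbf A$ with $N$ columns, at most $\eta N$ rows and at most $1/\delta$ ones per row, such that $\mathbf A\mathbf v\ne0$ for every $\mathbf v\in\mathbb F^N$ with $0<|\mathbf v|\le\delta N$.*

**Proof of Lemma 2.** Put $d=\lceil\ln(1/\eta)\rceil+2$ and $m=\lfloor\eta N/d\rfloor$. Take $d$ independent random partitions of the coordinates into $m$ parts whose sizes differ by at most one. The rows of $\mathbf A$ are the indicators of the parts.

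Fix a support of size $w\le cm$, where $c$ is a small absolute constant. Expose its points one at a time in one partition. Each lands in an already occupied part with conditional probability at most $2w/m$. If no part contains exactly one point, then at least $w/2$ points land in occupied parts. This has probability at most $2^w(2w/m)^{w/2}=(8w/m)^{w/2}$.

A part containing exactly one point of the support gives a nonzero entry of $\mathbf A\mathbf v$. Since $N/m\le2de^{d-2}$, the probability of a nonzero kernel vector of weight at most $cm$ is at most

$$\sum_{1\le w\le cm}\left[\frac{eN}{w}\Big(\frac{8w}{m}\Big)^{d/2}\right]^w\le\sum_{w\ge1}\left[16ed\,\big(e\sqrt{8c}\big)^{d-2}\right]^w<1 .$$

Both $N/m$ and the row weight are $O(\eta^{-1}\ln(1/\eta))$, with absolute constants. The claim follows for small $c_0$. □

A *circuit* is a sequence of gates, each applying a polynomial of degree at most two to two earlier *wires*. A wire is an input or the output of a gate. The next lemma follows the constructions of [11–13].

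**Lemma 3.** *There is an integer $\lambda=\lambda(K)$ such that the following exist for every $n\ge1$.*

1. *A linear map $\mathbf G_n:\mathbb F^n\to\mathbb F^{\lambda n}$, computed by $O(n)$ linear gates, with $|\mathbf G_n\mathbf v|\ge\lambda n/4$ for all $\mathbf v\ne0$.*
2. *A random linear map $\mathbf H_n:\mathbb F^n\to\mathbb F^n$, always computed by $O(n)$ linear gates, such that $\mathbf H_n\mathbf v$ is uniform for each $\mathbf v\ne0$.*

**Proof of Lemma 3.** Fix $\lambda>32\ln K$. Suppose that $\lambda n$ independent random linear forms are each nonzero at any given $\mathbf v\ne0$ with probability at least $3/8$. By Hoeffding's inequality, they fail the weight condition with probability at most $K^ne^{-\lambda n/32}<1$. For bounded $n$, uniformly random forms therefore suffice.

For larger $n$, take $\mathbf A$ from Lemma 2 with $n$ columns and $\eta=1/2$, padded with zeros to $\lfloor n/2\rfloor$ rows. If $\mathbf v\ne0$, then $|\mathbf v|>\delta n$ or $\mathbf A\mathbf v\ne0$. By induction, the word $(\mathbf v,\mathbf G_{\lfloor n/2\rfloor}\mathbf A\mathbf v)$ has relative weight at least a positive constant. Hence a combination of a sufficiently large constant number of its entries, with random positions and uniform coefficients, is nonzero with probability at least $3/8$. This gives $\mathbf G_n$ with $O(n)$ more gates than $\mathbf G_{\lfloor n/2\rfloor}$, which proves the first part.

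For the second part, take a bipartite graph with $\lambda n$ vertices on each side and $O(n)$ edges, in which any two sets of size at least $\lambda n/4$ on opposite sides are joined by an edge. A choice of $30\lambda n$ random edges fails with probability at most $4^{\lambda n}(15/16)^{30\lambda n}<1$.

Let the matrix $\mathbf D$ have independent uniform entries on the edges and zeros elsewhere, and put $\mathbf H_n=\mathbf G_n^{\mathsf T}\mathbf D\mathbf G_n$. Reversing the wires of a linear circuit computes its transpose, so $O(n)$ gates suffice. For nonzero $\mathbf a$ and $\mathbf v$, an edge joins the supports of $\mathbf G_n\mathbf a$ and $\mathbf G_n\mathbf v$. Thus $\mathbf a^{\mathsf T}\mathbf H_n\mathbf v$ is uniform. By Fourier inversion, $\mathbf H_n\mathbf v$ is uniform. □

Only one nonlinear operation will be needed. Fix an irreducible polynomial $z^2+e_1z+e_0$ over $\mathbb F$ and put

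$$\psi(a,a')=a^2+e_1aa'+e_0a'^2. \tag{3}$$

Then $\psi(a,a')=0$ if and only if $a=a'=0$. For $K=2$, this is the OR function.

## 4. Bounds on the Number of Queries

### 4.1. Lower Bound

We first identify three restrictions under which the counting bound cannot be attained.

**Theorem 1.** *Fix $0<\gamma<1-1/K$ and positive integers $\Delta$ and $R$. There is $c>0$ such that, for all large $N$, a strategy for $B_\gamma$ with queries of size $\Delta$ has depth at least $\log|B_\gamma|+cN$ in each of the following cases:*

- *(a) all queries are linear;*
- *(b) the queries are arbitrary and $(1-\gamma)^\Delta>1/K$;*
- *(c) the queries are arbitrary, there are at most $R$ rounds, and $\gamma$ is transcendental.*

**Proof of Theorem 1.** Constants in this proof may depend on $\gamma$ and $\Delta$. Write $\pi$ also for the product law with marginals (2). Let $k=\lfloor\gamma N\rfloor$, and let $\mathbf y$ be a pattern of weight $w$ on $v$ fixed coordinates, where $v/N$ is small. The fraction of weight-$k$ vectors that extend $\mathbf y$ is

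$$\frac{(k)_w\,(N-k)_{v-w}}{(K-1)^w\,(N)_v}\ge\pi(\mathbf y)\,e^{-O(v^2/N)},$$

where $(\cdot)_w$ is the falling factorial.

A node at depth $t$ constrains at most $\Delta t$ coordinates. Let $p$ be the probability under $\pi$ of reaching it. Applying the counting bound below this node shows that the depth of the strategy is at least

$$\log|B_\gamma|+t+\log p-O(t^2/N+\log N). \tag{4}$$

It therefore suffices to find $c'>0$ such that, for every sufficiently small $\alpha>0$, some node has $t\le\alpha N$, $t=\Omega_{\alpha,R}(N)$ and $p\ge K^{-(1-c')t}$. The path followed by $\mathbf x=0$ must involve every coordinate, so its length is at least $N/\Delta$.

*Case (a).* Take the node at depth $t=\lfloor\alpha N\rfloor$ on this path. It is described by $\mathbf Q\mathbf x=0$, where $\mathbf Q$ has $t$ rows of weight at most $\Delta$. Every nontrivial additive character has mean $\theta=1-K\gamma/(K-1)\in(0,1)$ under (2). Hence

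$$p=K^{-t}\sum_{\mathbf a\in\mathbb F^t}\theta^{|\mathbf a^{\mathsf T}\mathbf Q|}\ge K^{-t}\sum_{\mathbf a\in\mathbb F^t}\theta^{\Delta|\mathbf a|}=K^{-t}\big(1+(K-1)\theta^\Delta\big)^t .$$

*Case (b).* The node at depth $t=\lfloor\alpha N\rfloor$ on the same path has $p\ge(1-\gamma)^{\Delta t}$.

*Case (c).* The probability of any answer to a query is an integer-valued function at $\gamma=0$ and a polynomial in $\gamma$ with rational coefficients. It is therefore not identically $1/K$, and it differs from $1/K$ at a transcendental $\gamma$. There are finitely many functions of $\Delta$ labels, so every query has entropy at most $1-c_1$ under $\pi$, for some $c_1>0$.

Let $d_j$ be the number of queries in the first $j$ rounds on the path of $0$, with $d_0=0$. For $\alpha\le1/\Delta$, there is a first $j$ with $d_j\ge\alpha^{R+1-j}N$. Put $t=\lfloor\alpha^{R+1-j}N\rfloor$, so that $d_{j-1}\le2\alpha t$.

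Condition on all coordinates involved in the first $j-1$ rounds being zero. This fixes the queries of round $j$, and the other coordinates remain independent with law (2). The first $t-d_{j-1}$ answers of that round then have joint entropy at most $(1-c_1)t$. Their most likely value gives a node at depth $t$ with

$$p\ge(1-\gamma)^{2\Delta\alpha t}K^{-(1-c_1)t}\ge K^{-(1-c_1/2)t}$$

for small $\alpha$. □

### 4.2. Upper Bound

We begin with a model in which computation is charged separately from information. A *circuit search* builds a circuit on an unknown input $\mathbf v$, one gate at a time. At any point it may *read* the value of a wire. Each choice may depend on earlier reads.

**Lemma 4.** *There is an integer $C_1=C_1(K)\ge1$ with the following property. Let $\mu\ge0$ be a weight function on $\mathbb F^n$ of total mass at most one. Some circuit search identifies every $\mathbf v\in\mathbb F^n$ with at most $C_1n$ gates and $O(n)$ reads. The number of reads is also at most $\log(1/\mu(\mathbf v))+O(n^{2/3})$.*

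**Proof of Lemma 4.** Let $b\ge2$ be the least integer with $b^2(b-1)\ge n$. Define

$$\Lambda_j=\{\mathbf v:\mu(\mathbf v)\ge K^{-jb(b-1)}\}\quad(1\le j<b),\qquad\Lambda_b=\mathbb F^n .$$

Then $|\Lambda_j|\le K^{jb(b-1)}$ for every $j$. First compute $\mathbf G_n\mathbf v$. Let $V$ denote the current candidate set, and call $j$ *large* if $|V\cap\Lambda_j|\ge K^{3b}$.

We claim that $O(b)$ gates and $b$ reads can shrink $V\cap\Lambda_j$ by a factor of at least $K^{b-1}$, simultaneously for all large $j$ and for every outcome. Choose $k=O(b)$ with $k\ge b$ and $(3/4)^k\le K^{-3b}$. Sample $k$ outputs of $\mathbf G_n$ independently, apply $\mathbf H_k$ to them, and keep the first $b$ symbols. Two distinct inputs collide with probability at most $K^{-b}+K^{-3b}$. If $p_{j,\mathbf y}$ is the fraction of $V\cap\Lambda_j$ mapped to $\mathbf y$, then

$$\mathbb E\sum_{j\text{ large}}\ \sum_{\mathbf y\in\mathbb F^b}\big(p_{j,\mathbf y}-K^{-b}\big)^2\le2bK^{-3b}\le K^{-2b}.$$

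Some realization therefore has $p_{j,\mathbf y}\le2K^{-b}\le K^{1-b}$ for all large $j$ and all $\mathbf y$. We call building and reading this realization a *hash move*.

The search runs through stages $j=1,\dots,b$ and stops as soon as $|V|=1$. Stage $j$ has three parts.

1. Make $b$ hash moves. There have now been $jb$ such moves, so $j$ is no longer large.
2. Apply Lemma 1 to the outputs of $\mathbf G_n$. With $O(b)$ reads and no new gates, this leaves at most one element $\mathbf v^*$ in $V\cap\Lambda_j$.
3. If $\mathbf v^*$ exists, repeat the following test while $\mathbf v^*\in V$. Choose $b$ outputs of $\mathbf G_n$ on which at most a fraction $(3/4)^b$ of $V\setminus\{\mathbf v^*\}$ agrees with $\mathbf v^*$. Such a choice exists by averaging. Using (3), compute with $O(b)$ gates a wire that vanishes exactly when $\mathbf v$ agrees with $\mathbf v^*$ on these outputs, and read it.

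A nonzero test eliminates $\mathbf v^*$, so it occurs at most once per stage. A zero test multiplies $|V|-1$ by at most $(3/4)^b$, so there are $O(n/b+1)$ zero tests in the whole search. Thus there are $O(b^2)$ tests and at most $b^2$ hash moves. The total number of gates is $O(n+b^3)=O(n)$.

Let $j$ be the first index with $\mathbf v\in\Lambda_j$. If stage $j$ is reached, then $\mathbf v^*=\mathbf v$, and the search ends in that stage. The number of reads is at most

$$jb^2+O(b^2)=(j-1)b(b-1)+O(b^2).$$

This is $O(n)$. By the minimality of $j$, it is also at most $\log(1/\mu(\mathbf v))+O(n^{2/3})$. □

Registers turn a circuit search into a strategy with small queries.

**Lemma 5.** *Suppose that a circuit search identifies $\mathbf v\in\mathbb F^n$ with at most $s$ gates and $r(\mathbf v)$ reads. Then an unknown pair $(\mathbf v,\mathbf u)\in\mathbb F^n\times\mathbb F^s$ can be identified with $s+r(\mathbf v)$ quadratic queries of size three.*

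**Proof of Lemma 5.** We maintain that, on the candidate set, every wire equals a known affine function of one coordinate of $(\mathbf v,\mathbf u)$. This holds for the inputs. For a new gate $g(a,a')$, take an unused coordinate $u_i$ and ask for $g(a,a')+u_i$. This is a quadratic query of size three. If the answer is $y$, then the new wire equals $y-u_i$.

A read is a query of size one. At the end, ask for each unused coordinate of $\mathbf u$. Since $\mathbf v$ is known, so is every wire, and hence every used coordinate of $\mathbf u$. □

The $s$ additional queries waste nothing if $\mathbf u$ is uniform and independent of $\mathbf v$. The next lemma sustains the supply of such symbols for every sequence of answers. In it, a nonzero $Z_j$ certifies that $\mathbf U_j$ consists of registers, and $\mathbf W$ is extra data that we wish to learn along the way. Put $J=41C_1$.

**Lemma 6.** *There is $C_2=C_2(K)\ge1$ with the following property. Let $m\ge500n^2$, and let $\nu$ be a law of*

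$$(\mathbf W,\mathbf Z,\mathbf U)\in\mathbb F^{n^2}\times\mathbb F^m\times(\mathbb F^J)^m$$

*such that:*

- *(i) $\mathbf Z$ has at most $K^{-7/8}m$ zero entries almost surely;*
- *(ii) given $(\mathbf W,\mathbf Z)$, the vectors $\mathbf U_j$ with $Z_j\ne0$ are independent and uniform.*

*Then there is a tree of quadratic queries of size three, defined on the whole space, in which every leaf $\ell$ determines $\mathbf W$ and has a depth $d(\ell)$ satisfying*

$$n^2\le d(\ell)\le C_2n^2,\qquad\nu(\ell)\le K^{-d(\ell)+C_2n^{5/3}}. \tag{5}$$

**Proof of Lemma 6.** Split $\mathbf W$ into $\mathbf W_1,\dots,\mathbf W_n\in\mathbb F^n$. There are $n$ steps, and step $t$ selects $20n$ disjoint pairs of indices that were not selected before. The step is *poor* if fewer than $n$ of these pairs have $(Z_j,Z_{j'})\ne(0,0)$. Let $\chi_t$ be the indicator of this event, and put $\chi_0=1$. Let $\nu_t$ be the law $\nu$ conditioned on the answers before step $t$.

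At least $m-40n^2\ge K^{-1/8}m$ indices are available. By (i), at most a fraction $K^{-3/4}$ of them have $Z_j=0$. A poor step contains $19n$ zero pairs. For every $\mathbf Z$ in the support, a uniformly random selection is therefore poor with probability at most

$$\binom{20n}{n}K^{-\frac34\cdot38n}\le(20e)^nK^{-28n}\le K^{-22n}.$$

By averaging, we can fix a selection with

$$\nu_t(\chi_t=1)\le K^{-22n}. \tag{6}$$

Let $q_t$ be the number of queries in step $t$, and let $K^{-\iota_t}$ be the probability of its answers under $\nu_t$. Each step will determine $\mathbf W_t$ and $\chi_t$. If $\chi_t=0$, it will also supply $n$ of its selected indices that are known to have $Z_j\ne0$. There are two kinds of step.

*Restart, when $\chi_{t-1}=1$.* Ask for the entries of $\mathbf W_t$, and for $\psi(Z_j,Z_{j'})$ on each pair. If the step is not poor, ask for the first member of $n$ nonzero pairs. This identifies a nonzero member of each. We have $q_t\le22n$, and (6) gives $\iota_t\ge22n\chi_t$. Hence

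$$q_t\le\iota_t+22n(1-\chi_t).$$

*Continuation, when $\chi_{t-1}=0$.* Let $\mathbf v\in\mathbb F^{41n}$ consist of $\mathbf W_t$ and the $40n$ selected entries of $\mathbf Z$. Let $\mathbf u\in\mathbb F^{Jn}$ consist of the vectors $\mathbf U_j$ at the indices supplied by step $t-1$.

The event of the earlier answers depends only on $\mathbf W$, $\mathbf Z$ and the vectors $\mathbf U_j$ already used. It implies that $Z_j\ne0$ at all indices supplied so far. By (ii), $\mathbf u$ is uniform and independent of $\mathbf v$ under $\nu_t$.

Identify $(\mathbf v,\mathbf u)$ by Lemmas 4 and 5, with the weights

$$\mu(\mathbf v)=\tfrac12\,\nu_t(\mathbf v)\,K^{22n\chi_t(\mathbf v)} .$$

These have total mass at most one by (6). The answers correspond bijectively to $(\mathbf v,\mathbf u)$, so $\iota_t=Jn+\log(1/\nu_t(\mathbf v))$. It follows that

$$q_t\le\iota_t-22n\chi_t+O(n^{2/3}).$$

Thus a poor continuation saves the queries needed for the restart that follows. Both kinds of step satisfy

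$$q_t\le\iota_t+22n(\chi_{t-1}-\chi_t)+O(n^{2/3}). \tag{7}$$

Summing (7) gives $d(\ell)\le\log(1/\nu(\ell))+O(n^{5/3})$ for every leaf of positive probability.

After answers of probability zero, complete the current step and use restarts with arbitrary selections for the remaining steps. The probability bound in (5) is trivial for these leaves. On every input, each step asks at least $n$ and at most $O(n)$ queries, which gives the depth bounds. □

An arbitrary candidate set need not have the symmetry behind condition (ii). The next lemma provides it approximately. The labels at a few sampled positions behave like independent draws from classes of coordinates, even when the positions are known.

**Lemma 7.** *Let $\mathbf X$ be any random vector in $\mathbb F^N$, let $\mathbf W\in\mathbb F^w$ be a function of $\mathbf X$, and let $\sigma>0$. The coordinates can be partitioned into at most $2^{1/\sigma^2}$ classes so that the following holds.*

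*Let $I_1,\dots,I_r$ be random classes, with any joint law such that $\Pr(I_l=I)=|I|/N$. Given the classes, choose $i_l\in I_l$ uniformly and independently. For these fixed choices, let $P^*$ be the law of $(\mathbf W,X_{i_1},\dots,X_{i_r})$. Let $\nu^*$ be the law of $(\mathbf W,Y_1,\dots,Y_r)$, where, given $\mathbf X$, the $Y_l$ are independent and $Y_l$ has the empirical distribution of $\mathbf X$ on $I_l$. Then*

$$\mathbb E\,\|P^*-\nu^*\|_1\le rK^{w+r}\sigma. \tag{8}$$

**Proof of Lemma 7.** On real functions of $(\mathbf x,a)\in\mathbb F^N\times\mathbb F$, use the inner product $\langle f,g\rangle=\mathbb E\sum_af(\mathbf X,a)g(\mathbf X,a)$. The functions $f_i(\mathbf x,a)=\mathbb 1_{x_i=a}$ have norm one. For a class $I$, let $f_I$ be the average of $f_i$ over $I$, and put

$$\rho(I)=\max_{\|\phi\|\le1}\frac1{|I|}\sum_{i\in I}|\langle f_i-f_I,\phi\rangle| .$$

Start with one class. While $\sum_I|I|\rho(I)/N>\sigma$, split every class according to whether $\langle f_i-f_I,\phi_I\rangle\ge0$, where $\phi_I$ attains the maximum. If $I'$ runs over the new classes and $I$ denotes its parent, then

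$$\sum_{I'}\frac{|I'|}N\|f_{I'}-f_I\|\ge\sum_{I'}\frac{|I'|}N|\langle f_{I'}-f_I,\phi_I\rangle|>\sigma .$$

By the variance decomposition and Cauchy–Schwarz, the quantity $\sum_I|I|\,\|f_I\|^2/N\in[0,1]$ increases by more than $\sigma^2$. The process therefore stops after at most $1/\sigma^2$ refinements, with $\mathbb E\rho(I_l)\le\sigma$ for every $l$.

Fix an outcome $(\boldsymbol\omega,a_1,\dots,a_r)$. The difference of its probabilities under $P^*$ and $\nu^*$ telescopes as $\sum_l\langle f_{i_l}-f_{I_l},\phi_l\rangle$, where

$$\phi_l(\mathbf x,a)=\mathbb 1_{a=a_l}\,\mathbb 1_{\mathbf W(\mathbf x)=\boldsymbol\omega}\prod_{k<l}f_{i_k}(\mathbf x,a_k)\prod_{k>l}f_{I_k}(\mathbf x,a_k).$$

We have $\|\phi_l\|\le1$, and $\phi_l$ is independent of $i_l$ given the classes. Each term thus has expected absolute value at most $\sigma$. Summing over $l$ and the $K^{w+r}$ outcomes proves (8). □

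We now state the main result.

**Theorem 2.** *For every prime power $K$, there is $C=C(K)$ with the following property. Let $0<\varepsilon\le1/2$ and $\Delta\ge C\varepsilon^{-1}\ln(1/\varepsilon)$. Every nonempty $T\subseteq\mathbb F_K^N$ has a strategy of quadratic queries of size $\Delta$ whose depth is at most*

$$\max\{\log|T|,\ \varepsilon N\}+O_{K,\varepsilon}\!\left(\frac{N}{(\ln\ln N)^{1/6}}\right) \tag{9}$$

*as $N\to\infty$, uniformly in $T$.*

### 4.3. Proof of Theorem 2

Put $\eta=\varepsilon/C_3$, where $C_3=C_3(K)\ge1$ is chosen at the end. Take $\delta$ and $\mathbf A$ from Lemma 2, so that $1/\delta=O(\varepsilon^{-1}\ln(1/\varepsilon))$. Let $N$ be large and $n=\lfloor\kappa\sqrt{\ln\ln N}\rfloor$, where $\kappa=\kappa(K,\varepsilon)>0$ is small.

Call a nonempty set $S$ *spread* if every Hamming ball of radius $\delta N/2$ contains at most $K^{-\sqrt N}|S|$ of its elements.

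**Claim.** *Let $S$ be spread, and let $\mathbf W(\mathbf x)$ consist of $n^2$ linear forms, each in at most $1/\delta$ labels. There is a tree of quadratic queries of size $O(1/\delta)$ in which every leaf determines $\mathbf W$, has a depth $d\in[n^2,C_2n^2]$, and retains at most*

$$K^{-d+C_2n^{5/3}+1}\,|S| \tag{10}$$

*elements of $S$.*

We call such a tree an *epoch*. To construct it, let $\mathbf X$ be uniform on $S$ and put $\tau=K^{-C_2n^2}$. Choose an integer $p=O(1/\delta)$ with

$$K^{-1}+(1-\delta/2)^p\le K^{-15/16}.$$

Choose $m=O(n^2)$ with $m\ge500n^2$ and

$$\exp\!\big(-2m(K^{-7/8}-K^{-15/16})^2\big)\le\tau/3. \tag{11}$$

Put $r=mpK^J$, and apply Lemma 7 with $\sigma=\tau/(3rK^{n^2+r})$. The number $L$ of classes is at most $\exp\exp(O_{K,\varepsilon}(n^2))$. For small $\kappa$, this gives $L\le\sqrt N/2$.

For each $j\le m$ and $l\le p$, independently choose a class $I_{jl}$ with probability proportional to its size, and a uniform coefficient $c_{jl}\in\mathbb F$. For each $\boldsymbol\xi\in\mathbb F^J$, choose an independent uniform index $i(j,l,\boldsymbol\xi)\in I_{jl}$. Define

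$$Z_j=\sum_{l,\boldsymbol\xi}c_{jl}\,x_{i(j,l,\boldsymbol\xi)}\in\mathbb F,\qquad
\mathbf U_j=\sum_{l,\boldsymbol\xi}c_{jl}\,x_{i(j,l,\boldsymbol\xi)}\,\boldsymbol\xi\in\mathbb F^J. \tag{12}$$

Every coordinate in (12) is a linear form in at most $pK^J=O(1/\delta)$ labels.

For fixed choices, let $P$ be the law of $(\mathbf W,\mathbf Z,\mathbf U)$ at $\mathbf x=\mathbf X$. Let $\nu_0$ be its law when the labels in (12) are replaced by the resampled symbols $Y_{j,l,\boldsymbol\xi}$ of Lemma 7. By (8),

$$\mathbb E\|P-\nu_0\|_1\le\tau/3. \tag{13}$$

We first check condition (ii) of Lemma 6. For any $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m\in\mathbb F^J$, move each symbol $Y_{j,l,\boldsymbol\xi}$ to position $(j,l,\boldsymbol\xi+\boldsymbol\xi_j)$. This preserves the joint law of $\mathbf W$ and the resampled symbols. It fixes $Z_j$ and replaces $\mathbf U_j$ by $\mathbf U_j+Z_j\boldsymbol\xi_j$. Given $(\mathbf W,\mathbf Z)$, the joint law of the $\mathbf U_j$ with $Z_j\ne0$ is thus invariant under all translations. Hence $\nu_0$ satisfies (ii).

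Next, let $\mathcal E$ be the event that $\mathbf Z$ has more than $K^{-7/8}m$ zero entries. There are $K^L$ vectors that are constant on every class. Since $S$ is spread, $\mathbf X$ lies within distance $\delta N/2$ of one of them with probability at most $K^{L-\sqrt N}\le\tau/3$.

Fix any other value $\mathbf x$, and average over the classes, coefficients and resampled symbols. Conditioning on the class and on all but one summand gives

$$\Pr\Big(\sum_{\boldsymbol\xi}Y_{j,l,\boldsymbol\xi}\ne0\Big)\ge\sum_I\frac{|I|}N\Big(1-\max_af_I(\mathbf x,a)\Big)>\frac\delta2 .$$

The middle expression is the relative distance from $\mathbf x$ to the nearest vector that is constant on every class. If the sum on the left is nonzero for some $l$, then the coefficient $c_{jl}$ makes $Z_j$ uniform. Therefore $\Pr(Z_j=0)\le K^{-15/16}$, independently over $j$. Hoeffding's inequality and (11) now give

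$$\mathbb E\,\nu_0(\mathcal E)\le2\tau/3. \tag{14}$$

By (13) and (14), we can fix the choices so that $\|P-\nu_0\|_1+\nu_0(\mathcal E)\le\tau$. Let $\nu$ be $\nu_0$ conditioned on the complement of $\mathcal E$. It satisfies (i). It still satisfies (ii), because $\mathcal E$ depends only on $\mathbf Z$.

Take the tree of Lemma 6 and substitute the linear forms $\mathbf W(\mathbf x)$ and (12) for its variables. The queries become quadratic polynomials in $O(1/\delta)$ labels. A leaf $\ell$ of depth $d\le C_2n^2$ satisfies

$$P(\ell)\le\nu(\ell)+\tau\le2K^{-d+C_2n^{5/3}} .$$

This proves (10) and the claim.

The full strategy starts with $S=T$. While the candidate set $S$ is spread, it runs an epoch in which $\mathbf W$ consists of the next $n^2$ entries of $\mathbf A\mathbf x$. Zero forms are used once these entries run out.

By (10), an epoch with $d$ queries lowers $\log|S|$ by at least $(1-\beta)d$, where $\beta=(C_2+1)n^{-1/3}$. Hence the epochs end, and together they use at most

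$$\frac{\log|T|}{1-\beta}\le\log|T|+O(\beta N) \tag{15}$$

queries.

At that point, some ball of radius $\delta N/2$ contains more than $K^{-\sqrt N}|S|$ candidates. By Lemma 2, $\mathbf A$ is injective on this ball. There are two cases.

1. *The epochs have covered all entries of $\mathbf A\mathbf x$.* The ball then contains at most one candidate, so $\log|S|<\sqrt N$.
2. *Some entries remain.* Fewer than $\eta N/n^2$ epochs have been run, using at most $C_2\eta N$ queries. The ball has at most $K^{\eta N}$ points, so $\log|S|<\eta N+\sqrt N$. We ask for the remaining entries directly, with at most $\eta N$ further queries.

In both cases $\mathbf A\mathbf x$ is now known, so distinct candidates differ in more than $\delta N$ coordinates. A linear form with $\lceil1/\delta\rceil$ random positions and uniform coefficients separates any two of them with probability at least $(1-1/e)(1-1/K)>1/4$. By Lemma 1, a further $O(1+\log|S|)$ such queries identify $\mathbf x$.

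In the first case, (15) bounds the total by $\log|T|+O(\beta N+\sqrt N)$. In the second case, the total is $O(\eta N+\sqrt N)$, with a constant that depends only on $K$. For large $C_3$, this is at most $\varepsilon N+O(\sqrt N)$. All queries are quadratic and have size $O(1/\delta)$. Since $\beta=O_{K,\varepsilon}((\ln\ln N)^{-1/6})$, the bound (9) follows. □

### 4.4. Discussion

**Adversarial corruption.** Take $T=B_\gamma$ and $\varepsilon=\min\{h(\gamma),1/2\}$. Since $h(\gamma)\ge\max\{\gamma,\gamma\log(1/\gamma)\}$, we have $\varepsilon^{-1}\ln(1/\varepsilon)=O(1/\gamma)$. Theorem 2 thus corrects every pattern of at most $\gamma N$ errors with $Nh(\gamma)+o(N)$ quadratic queries of size $O(1/\gamma)$. By Theorem 1(a), linear queries cannot do this at any bounded size. Two is therefore the least degree for which Theorem 2 holds.

**Query size and rounds.** Choose $\gamma$ with $h(\gamma)=\varepsilon$. By Theorem 1(b), the bound (9) requires

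$$\Delta\ge\frac{\ln K}{-\ln(1-\gamma)}=(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)\qquad(\varepsilon\to0),$$

even with arbitrary query functions. The least query size that works for all sets of rate at least $\varepsilon$ is therefore $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$. By Theorem 1(c), no fixed number of rounds works for all such sets at any fixed query size.

**Arbitrary priors.** Let the labels have any joint distribution, given the non-expert labels. Suppose that $M\ge\varepsilon N$ unrestricted queries recover them with error probability $P_E$. After fixing any randomness in the best way, the recovered vectors form a set $T$ of size at most $K^M$ and probability at least $1-P_E$. Theorem 2 then achieves error probability at most $P_E$ with $M+o(N)$ quadratic queries of size $\Delta$. In particular, for an error vector with independent entries of law (2), a Fano bound of the form given in [1] is attained to first order at constant query size.

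**Other alphabets.** Labels from any fixed alphabet can be written in binary. A query on $\Delta$ bits involves at most $\Delta$ samples. The case $K=2$ therefore attains the counting bound with yes/no questions for any fixed number of classes.

## 5. Conclusions

For every label-recovery problem whose uncertainty is linear in the number of samples, adaptive quadratic queries of constant size match unrestricted queries up to $o(N)$. The guarantee is deterministic and holds in the worst case. The degree and the order of the query size are optimal, and an unbounded number of rounds is necessary in general.

The result concerns query complexity with exact answers. The constant $C(K)$ is large, the error term decreases slowly, and we do not claim that the queries can be chosen efficiently. It remains open to find the sharp constant in the query size, the true order of the excess in (9), and a polynomial-time strategy for Hamming balls.
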